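# AN EXACT STABILITY THRESHOLD FOR LEARNING COMPACT SYMMETRIES FROM ACCURATE PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generator-based methods read the symmetries of a function off a surrogate predictor. A recent theorem bounds their error linearly in the ratio $\rho$ of operator error to spectral gap, provided $\rho<1/2$. We determine how far this can be improved when the surrogate is an actual function with small $L^2$ prediction error and the candidate group is compact, connected, and preserves the data measure. Each symmetry algebra $\mathfrak h$ has an explicit threshold $\rho_*(\mathfrak h)\in[1/2,1/\sqrt2]$, determined by the subalgebras of the same dimension whose sum with $\mathfrak h$ is again a subalgebra. Below it, the optimal recovery error vanishes at least linearly with the prediction error, even when the operator error stays fixed. For actions that are free on an open family of orbits, both the threshold and the rate are sharp. For maximal subalgebras of simple algebras the threshold is $1/\sqrt2$, except for $\mathfrak{so}(7)\subset\mathfrak{so}(8)$, where it is $\sqrt{3/8}$. For the same actions, the standard objective attains neither improvement: it has an error floor of order $\rho^2$ when $\mathfrak h$ is not an ideal, and it can lose all information once $\rho>1/2$. Our optimal rule is information-theoretic and is not claimed to be efficient.

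## 1 INTRODUCTION

The continuous symmetries of a function $f$ form the kernel of the operator that sends a generator to the derivative of $f$ along it (Moskalev et al., 2022; Otto et al., 2025). In applications, a trained predictor $\hat f$ takes the place of $f$. Anonymous (2027), which we call the *source paper*, analyzes this substitution. Suppose that the true operator has a $k$-dimensional kernel and spectral gap $\lambda$, and that the surrogate operator is within $\delta$ of it. If $\rho=\delta/\lambda<1/2$, minimizing a regularized residual gives

$$\|\widehat P-P\|_{\rm HS}\le\sqrt{k\big(1-\sqrt{1-4\rho^2}\big)}\approx\sqrt{2k}\,\rho. \tag{1}$$

The source paper shows that neither the bound nor the constant $1/2$ can be improved for arbitrary perturbations of the operator. It also tests "physical" perturbations, which come from changing the target itself, and finds that these are milder. Their worst case is left undetermined.

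A physical perturbation has two features that an arbitrary one lacks. Its derivatives along different generators are linked by the Lie bracket. It also has a second measure of size, the prediction error $\|\hat f-f\|_{L^2}$, which is the quantity that training controls. We therefore ask: *how much operator error can symmetry recovery tolerate when the predictions are accurate?*

We answer this for compact connected groups that preserve the data measure. The lower bounds also use a freeness condition, which holds for the action in the source paper's functional sandbox. Our contributions are:

- **An exact threshold.** As the prediction error tends to zero, recovery is possible for $\rho<\rho_*(\mathfrak h)$ and impossible for $\rho>\rho_*(\mathfrak h)$. We give $\rho_*$ by a formula in terms of factorizations of Lie algebras.
- **An optimal rate.** Below the threshold, the error is asymptotically proportional to the prediction error. The upper and lower bounds differ by the factor $(1-2\rho^2)^{-1}$.
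- **A lower bound for the standard objective.** For small $\rho$ and non-ideal $\mathfrak h$, its worst-case error at vanishing prediction error has order $\rho^2$. Its threshold stays at $1/2$. The lower bounds hold for every method that sees only this objective.
- **Explicit values.** We compute $\rho_*$ for all maximal subalgebras of compact simple Lie algebras. The source paper's three functional configurations turn out to have three different thresholds.

## 2 A Taxonomy of Recovery Guarantees

We compare guarantees by what the surrogate may be and by what the recovery rule may use.

**Arbitrary operators.** Bound (1) belongs to the perturbation theory of Davis & Kahan (1970), as do the generator-stability estimates of Thornton (2026). Liu et al. (2026) control symmetry residuals through the $C^1$ error of a surrogate. These bounds vanish when the operator error or derivative error does. Ours vanishes with that error held fixed.

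**Gram rules.** The source paper's objective, the bottom-$k$ SVD, and the stabilizer operator of Karjol et al. (2026) see the surrogate only through $\widehat{\mathcal A}^*\widehat{\mathcal A}$. We call any such method a *Gram rule*.

**Unrestricted rules.** A general rule may use all of $\hat f$. We study these rules through a two-point modulus of continuity, in the manner of Donoho & Liu (1991).

Table 1: Worst-case behavior as the normalized prediction error $\eta$ tends to zero. The last two rows assume condition (F) of Section 3.1 and a non-ideal $\mathfrak h$. Errors are stated for small $\rho$.

| Surrogate | Rule | Error | Threshold |
|---|---|---|---|
| Arbitrary operator (source paper) | SVD | order $\rho$ | $1/2$ |
| Function (Theorem 3.2) | Best Gram rule | order $\rho^2$ | $1/2$ |
| Function (Theorem 3.1) | Best rule | order $\eta$ | $\rho_*(\mathfrak h)$ |

**Earlier ideas used here.** Integrating by parts to avoid derivative estimation is familiar from average-derivative methods (Powell et al., 1989). The closest precedent for Lemma A.3 is Yuncken (2010), who proves that vectors fixed by two subgroups generating a compact group are asymptotically orthogonal at high frequency. We need a quantitative form that is uniform as the subgroups vary, and we prove it directly. Lemma A.4 is a small-amplitude form of Moore's (1976) equivariant embedding theorem and uses oscillations in the style of Nash (1954). The values in Section 4 use the classification of Onishchik (1962).

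## 3 Stability under Realizable Surrogates

### 3.1 Targets, Surrogates, and Recovery Error

Let a compact connected Lie group $G$ act smoothly on a manifold $\mathcal X$, preserving a probability measure $q$. Give its Lie algebra $\mathfrak g$ an Ad-invariant inner product, such as the $L^2(q)$ product of the induced vector fields for a faithful action.

Write $\pi(g)f=f\circ g^{-1}$. Throughout, functions $f\in L^2(q)$ are such that $g\mapsto\pi(g)f$ is $C^1$. For $V\in\mathfrak g$, set

$$\mathcal A_fV=Vf=\frac{d}{dt}\Big|_{t=0}\pi(e^{tV})f,\qquad Q_f=\mathcal A_f^*\mathcal A_f,\qquad \mathfrak h_f=\ker\mathcal A_f .$$

Up to sign, $\mathcal A_f$ is the source paper's functional operator restricted to $\mathfrak g$. The subalgebra $\mathfrak h_f$ is *closed*, meaning that it is the Lie algebra of a closed subgroup.

Let $P_{\mathfrak h}$ be the orthogonal projector onto $\mathfrak h$, and let $P_{\mathfrak h}^\perp=I-P_{\mathfrak h}$. We measure error by $d(\mathfrak h,\mathfrak h')=\|P_{\mathfrak h}-P_{\mathfrak h'}\|_{\rm op}$, the sine of the largest principal angle. For $k$-dimensional subspaces, the Hilbert–Schmidt distance lies between $\sqrt2\,d$ and $\sqrt{2k}\,d$.

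**Targets and surrogates.** Fix $0<k<\dim\mathfrak g$ and $\lambda,\delta,\epsilon>0$. A *target* is a function $f$ with $\dim\mathfrak h_f=k$ and $Q_f\succeq\lambda^2P_{\mathfrak h_f}^\perp$. A *surrogate* for $f$ is a function $\hat f$ with

$$\|\mathcal A_{\hat f}-\mathcal A_f\|_{\rm op}\le\delta,\qquad\|\hat f-f\|\le\epsilon .$$

Put $\rho=\delta/\lambda$ and $\eta=\epsilon/\lambda$. No bound on higher derivatives is assumed.

**Optimal recovery.** Two targets are *confusable* if they share a surrogate. By taking the midpoint, this happens exactly when $\|\mathcal A_{f_0-f_1}\|_{\rm op}\le2\delta$ and $\|f_0-f_1\|\le2\epsilon$. Define

$$\omega_{\mathfrak h}(\rho,\eta)=\sup\{d(\mathfrak h,\mathfrak h_{f_1}):\ f_0,f_1\text{ confusable},\ \mathfrak h_{f_0}=\mathfrak h\},$$

with $\sup\emptyset=0$. Consider the rule that returns the algebra of any target for which $\hat f$ is a surrogate. It needs no knowledge of $\mathfrak h$, and its error is at most $\omega_{\mathfrak h}$. Conversely, every rule errs on one member of a confusable pair by at least half the distance between their algebras. Thus $\omega_{\mathfrak h}$ describes the optimal error up to a factor of two.

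**Free actions.** The lower bounds use the following condition.

> **(F)** Some invariant open subset of $\mathcal X$, on which $q$ has a smooth positive density, is equivariantly diffeomorphic to $G\times B$, where $B$ is an open ball of positive dimension.

### 3.2 The Exact Threshold

Let $\mathfrak h\ne\mathfrak h'$ be $k$-dimensional subalgebras, and let $\phi$ be their smallest nonzero principal angle. Define

$$r(\mathfrak h,\mathfrak h')=\begin{cases}\cos(\phi/2)/\sqrt2&\text{if }\mathfrak h+\mathfrak h'\text{ is a subalgebra},\\ 1/\sqrt2&\text{otherwise},\end{cases}\qquad \rho_*(\mathfrak h)=\inf_{\mathfrak h'\neq\mathfrak h}r(\mathfrak h,\mathfrak h'). \tag{2}$$

We assume that some such $\mathfrak h'$ exists, since otherwise there is nothing to recover. Then $1/2\le\rho_*\le1/\sqrt2$. Also set

$$\kappa(\mathfrak h)=\max\{|[X,Y]|:\ X\in\mathfrak h,\ Y\perp\mathfrak h,\ |X|=|Y|=1\},$$

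which vanishes exactly when $\mathfrak h$ is an ideal.

**Theorem 3.1.** *Let $\mathfrak h$ be a closed $k$-dimensional subalgebra, and let $\kappa=\kappa(\mathfrak h)$.*

*(a) If $\rho<\rho_*(\mathfrak h)$, then*
$$\limsup_{\eta\to0}\frac{\omega_{\mathfrak h}(\rho,\eta)}{\eta}\le\frac{2\kappa}{1-2\rho^2}.$$
*If $\rho<1/2$, then $\omega_{\mathfrak h}(\rho,\eta)\le 2\kappa\eta/(1-4\rho^2)$ for every $\eta>0$.*

*(b) Under (F), if $\rho>\rho_*(\mathfrak h)$, then $\inf_{\eta>0}\omega_{\mathfrak h}(\rho,\eta)>0$.*

*(c) Under (F), $\liminf_{\eta\to0}\omega_{\mathfrak h}(\rho,\eta)/\eta\ge2\kappa$ for every $\rho>0$.*

Part (a) is proved in Appendix A.1, and parts (b) and (c) in Appendix A.2.

The theorem gives the two errors different roles. Operator error decides whether the symmetry is identifiable, and prediction error decides how accurately it can be found. For a torus, $\kappa=0$, so recovery is exact for every $\rho<1/2$.

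Formula (2) arises as follows. If two targets are close in $L^2$, their derivatives along $\mathfrak h+\mathfrak h'$ are nearly orthogonal. This forces $\rho\ge\cos(\phi/2)/\sqrt2$ in the limit. Their derivatives along $[\mathfrak h,\mathfrak h']$ are nearly orthogonal too. If a bracket leaves $\mathfrak h+\mathfrak h'$, we obtain a direction in which both targets have a full gap and cannot cancel. This forces $\rho\ge1/\sqrt2$.

### 3.3 The Limits of the Standard Objective

The source paper minimizes

$$\mathcal L(V_1,\dots,V_k)=\sum_i\|V_i\hat f\|^2+\tau\big\|(\langle V_i,V_j\rangle)_{ij}-I_k\big\|_{\rm F}^2. \tag{3}$$

This depends on $\hat f$ only through $Q_{\hat f}$. For $\rho<1/2$ and $\tau>\delta^2/2$, its global minimizers span the bottom-$k$ eigenspace of $Q_{\hat f}$ (Anonymous, 2027, Appendix A.1). Let $\widehat P$ project onto that eigenspace.

**Theorem 3.2.** *Let $\mathfrak h$ be a closed $k$-dimensional subalgebra, let $\kappa=\kappa(\mathfrak h)$, and let $\eta>0$.*

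*(a) If $\rho<1/2$, every surrogate of a target with algebra $\mathfrak h$ satisfies*
$$\|\widehat P-P_{\mathfrak h}\|_{\rm HS}\le\sqrt{2k}\;\frac{\kappa\eta+\rho^2}{1-2\rho}.$$

*(b) Under (F), let $\mathfrak h'$ be closed and $k$-dimensional with $d(\mathfrak h,\mathfrak h')<\rho^2$. Then there are targets with algebras $\mathfrak h$ and $\mathfrak h'$ that have surrogates with identical Gram operators. If $\mathfrak h$ is not an ideal and $\rho$ is small enough in terms of $\mathfrak h$, every Gram rule therefore has worst-case error at least $\rho^2/2$ over the conjugates of $\mathfrak h$.*

*(c) Under (F), if $\rho>1/2$, some target with algebra $\mathfrak h$ has a surrogate with $Q_{\hat f}=\delta^2I$.*

The proof is in Appendix A.3. Part (a) improves (1) from linear to quadratic order when $\kappa\eta\lesssim\rho^2\ll1$. Parts (b) and (c) hold however small $\eta$ is. In (c), the Gram operator is the same for every $\mathfrak h$. Hence, for $1/2<\rho<\rho_*(\mathfrak h)$, the symmetry can be recovered to any accuracy from a sufficiently accurate surrogate, while objective (3) may contain no information about it.

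## 4 Examples: Thresholds in Synthetic Environments

### 4.1 The Functional Sandbox

Let $\mathrm{SO}(n)$ act by left multiplication on $\mathbb R^{n\times n}$, with the standard Gaussian measure and the Frobenius product on $\mathfrak{so}(n)$. Polar decomposition verifies (F). We keep this action from the source paper, but allow nonlinear targets and surrogates.

**Proposition 4.1.** *For the upper-left block $\mathfrak{so}(m)\subset\mathfrak{so}(n)$, the three configurations in the source paper's Appendix D.1 have the following thresholds.*

| $(m,n)$ | $\rho_*$ | Extremal competitor |
|---|---|---|
| $(2,4)$ | $1/2$ | The complementary block |
| $(3,4)$ | $\cos(\pi/8)/\sqrt2\approx0.653$ | A simple factor of $\mathfrak{so}(4)$ |
| $(2,3)$ | $1/\sqrt2\approx0.707$ | Any other rotation axis |

*The value is $1/2$ whenever $m\ge2$ and $n\ge2m$.*

**Accurate prediction is needed beyond $1/2$.** Take $(m,n)=(2,3)$, and let $x$ be the first column of the input. Choose $c$ so that $f_0=cx_1^2$ and $f_1=-cx_2^2$ have gap $\lambda$. By axial symmetry, their nonzero singular values all equal $\lambda$. Since $f_0-f_1=c(|x|^2-x_3^2)$, we also have $\|\mathcal A_{f_0-f_1}\|_{\rm op}=\lambda$. These targets have orthogonal algebras, yet they are confusable at $\rho=1/2$ once $\epsilon\ge\|f_0-f_1\|/2$.

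### 4.2 Maximal Symmetries

**Proposition 4.2.** *Let $\mathfrak h$ be a maximal proper subalgebra of a compact simple Lie algebra $\mathfrak g$. Then $\rho_*(\mathfrak h)=1/\sqrt2$, unless $\mathfrak g\cong\mathfrak{so}(8)$ and $\mathfrak h\cong\mathfrak{so}(7)$. In that case, $\rho_*(\mathfrak h)=\sqrt{3/8}$.*

Both propositions are proved in Appendix A.4. The exception comes from triality, which supplies a second copy of $\mathfrak{so}(7)$ transverse to the first.

## 5 Conclusion

For compact groups that preserve the data measure and satisfy (F), we have found the exact operator error that symmetry recovery tolerates as predictions become accurate. The half-gap condition is the true limit for Gram rules. For general rules, the limit is set by the factorizations in (2).

Several questions remain open. We give no efficient implementation of the optimal rule. For $1/2\le\rho<\rho_*$, our compactness argument does not say how small $\eta$ must be, and we do not settle the endpoint $\rho=\rho_*$. Without (F), the upper bounds still hold but the true threshold may be larger. Noncompact groups and PDE symmetries are not treated.

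# A PROOFS

Rescale functions so that $\lambda=1$, $\delta=\rho$, and $\epsilon=\eta$. Let $K=\max_{|V|=|W|=1}|[V,W]|$, so that $\kappa(\mathfrak h)\le K$ for every $\mathfrak h$. Each $V\in\mathfrak g$ acts as a skew-adjoint operator on $L^2(q)$, and

$$\pi(g)Vf=(\mathrm{Ad}_gV)\pi(g)f,\qquad\|\pi(e^{tV})u-u\|\le|t|\,\|Vu\|.$$

## A.1 RECOVERY BELOW THE THRESHOLD

**Lemma A.1.** *Let $X\in\mathfrak h_f$ and $W\in\mathfrak g$. Then*

$$\pi(e^{tX})Wf=(\mathrm{Ad}_{e^{tX}}W)f,\qquad X(Wf)=[X,W]f,\qquad\|[X,W]f\|\le\kappa(\mathfrak h_f)|X|\,\|Wf\|. \tag{4}$$

*Consequently, for every function $u$,*

$$|\langle Xu,Wf\rangle|\le\kappa(\mathfrak h_f)|X|\,\|u\|\,\|Wf\|. \tag{5}$$

*Proof.* The first identity holds because $\pi(e^{tX})f=f$. Differentiating it gives the second.

The first identity also shows that $\mathrm{ad}\,X$ is skew on $\mathfrak g/\mathfrak h_f$ for the inner product $\langle Wf,W'f\rangle$. Its norm for this inner product therefore equals its spectral radius. The spectral radius does not depend on the inner product. Computing it on the invariant subspace $\mathfrak h_f^\perp$ bounds it by $\kappa(\mathfrak h_f)|X|$.

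Finally, $\langle Xu,Wf\rangle=-\langle u,[X,W]f\rangle$, which gives (5). □

In the next two lemmas, $f_0$ and $f_1$ are confusable targets with algebras $\mathfrak h_0$ and $\mathfrak h_1$, and $e=f_0-f_1$. Thus $\|e\|\le2\eta$ and $\|Ve\|\le2\rho|V|$.

**Lemma A.2.** *With $\kappa=\kappa(\mathfrak h_0)$, every principal angle $\phi$ between $\mathfrak h_0$ and $\mathfrak h_1$ satisfies*

$$\sin\phi\,\Big(1-\frac{2\rho^2}{\cos^2(\phi/2)}\Big)\le2\kappa\eta. \tag{6}$$

*Proof.* Put $s=\sin\phi$. We may assume $s>2\kappa\eta$. Let $X_i\in\mathfrak h_i$ be unit principal vectors for $\phi$, and put

$$a=X_1f_0=X_1e,\qquad b=X_0f_1=-X_0e.$$

The gap condition gives $\|a\|,\|b\|\ge s$. By (5), $|\langle a,b\rangle|=|\langle X_0e,X_1f_0\rangle|\le2\kappa\eta\|a\|$. Since $a+b=(X_1-X_0)e$ and $|X_1-X_0|=2\sin(\phi/2)$,

$$\|a\|^2-4\kappa\eta\|a\|+\|b\|^2\le16\rho^2\sin^2(\phi/2)=\frac{4\rho^2s^2}{\cos^2(\phi/2)}.$$

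The map $t\mapsto t^2-4\kappa\eta t$ is increasing for $t\ge s$. Hence the left side is at least $2s^2-4\kappa\eta s$. Dividing by $2s$ gives (6). □

**Lemma A.3.** *Let $X_i\in\mathfrak h_i$ be unit vectors, and let $Z=[X_0,X_1]$. Then $\|Zf_0\|,\|Zf_1\|\le2K\rho$. Moreover, for every $W\in\mathfrak g$,*

$$|\langle Zf_0,Wf_1\rangle|\le10K\rho\,(K\eta/\rho)^{1/8}\,\|Wf_1\|. \tag{7}$$

*Proof.* Assume $K>0$, and put $D=2\rho$ and $\beta=(K\eta/\rho)^{1/2}$. We have $\|X_1f_0\|,\|X_0f_1\|\le D$. By (4),

$$\|Zf_0\|,\|Zf_1\|\le KD,\qquad\|[X_1,Z]f_1\|\le K^2D.$$

If $\beta>1$, then (7) follows from Cauchy–Schwarz. Assume from now on that $\beta\le1$.

*Step 1: the flow of $X_1$ decorrelates $Zf_0$.* Let $U_t=\pi(e^{tX_1})$ and $X(t)=\mathrm{Ad}_{e^{-tX_1}}X_0$. Then

$$X'(0)=Z,\qquad X''(t)=-\mathrm{Ad}_{e^{-tX_1}}[X_1,Z].$$

The first identity in (4) gives $\|X''(t)f_1\|\le K^2D$. Also $\|X''(t)e\|\le D|X''(t)|\le K^2D$. Thus $\|X''(t)f_0\|\le2K^2D$. Since $X_0f_0=0$, Taylor's theorem gives

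$$X(t)f_0=tZf_0+R_t,\qquad\|R_t\|\le K^2Dt^2.$$

Now

$$U_tX(t)f_0=X_0U_tf_0=X_0(U_tf_0-f_0),$$

and $U_tf_0-f_0=U_te-e$ has norm at most $4\eta$. Pair the last display with $Zf_0$ and apply (5). For $c(t)=\langle U_tZf_0,Zf_0\rangle$, this yields

$$|t\,c(t)|\le K^3D^2t^2+4K^2D\eta.$$

Put $t_j=j\beta/K$ and $M=\lceil\beta^{-1/2}\rceil\le2\beta^{-1/2}$. Since $2K\eta=D\beta^2$, for $1\le j\le M$ we get

$$|c(\pm t_j)|\le K^2D^2(j\beta+2\beta/j)\le3M\beta K^2D^2.$$

*Step 2: averaging.* Let $w=M^{-1}\sum_{j=1}^MU_{t_j}Zf_0$. Expanding the square gives

$$\|w\|^2\le K^2D^2(M^{-1}+3M\beta)\le7\beta^{1/2}K^2D^2.$$

On the other hand, $Wf_1$ hardly moves under the same flow. By (4), for $j\le M$,

$$\|U_{-t_j}Wf_1-Wf_1\|\le Kt_j\|Wf_1\|\le2\beta^{1/2}\|Wf_1\|.$$

Since $\langle w,Wf_1\rangle=M^{-1}\sum_j\langle Zf_0,U_{-t_j}Wf_1\rangle$, we conclude that

$$|\langle Zf_0,Wf_1\rangle|\le KD\big(\sqrt7\,\beta^{1/4}+2\beta^{1/2}\big)\|Wf_1\|\le5KD\beta^{1/4}\|Wf_1\|.$$

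This is (7). □

**Proof of Theorem 3.1(a).** For $\rho<1/2$, apply (6) to the largest principal angle and use $\cos^2(\phi/2)\ge1/2$.

Now let $\rho<\rho_*(\mathfrak h)$. It suffices to show that $\omega_{\mathfrak h}(\rho,\eta)\to0$ as $\eta\to0$. Then all principal angles tend to zero uniformly over confusable pairs, and (6) gives the stated rate.

Suppose otherwise. There are then $\eta_j\to0$ and confusable pairs $f_{0,j},f_{1,j}$ with algebras $\mathfrak h$ and $\mathfrak h_j$, where $\mathfrak h_j$ stays away from $\mathfrak h$. Write $e_j=f_{0,j}-f_{1,j}$. Pass to a subsequence along which $\mathfrak h_j\to\mathfrak h'\ne\mathfrak h$ in the Grassmannian. The limit $\mathfrak h'$ is a subalgebra.

*Case 1: $\mathfrak h+\mathfrak h'$ is a subalgebra.* Let $\phi$ be the smallest nonzero principal angle between $\mathfrak h$ and $\mathfrak h'$. Principal angles are continuous, so the limit of (6) gives $\rho\ge\cos(\phi/2)/\sqrt2=r(\mathfrak h,\mathfrak h')$. This contradicts $\rho<\rho_*$.

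*Case 2: $\mathfrak h+\mathfrak h'$ is not a subalgebra.* There are unit vectors $X_0\in\mathfrak h$ and $X_1\in\mathfrak h'$, and vectors $Y_0\in\mathfrak h$ and $Y_1\in\mathfrak h'$, such that

$$V=[X_0,X_1]-Y_0-Y_1$$

is nonzero and orthogonal to $\mathfrak h+\mathfrak h'$. Choose $X_{1,j},Y_{1,j}\in\mathfrak h_j$ converging to $X_1,Y_1$, with $|X_{1,j}|=1$. Put $Z_j=[X_0,X_{1,j}]$ and $V_j=Z_j-Y_0-Y_{1,j}$. Then

$$V_jf_{0,j}=Z_jf_{0,j}-Y_{1,j}e_j,\qquad V_jf_{1,j}=Z_jf_{1,j}+Y_0e_j.$$

The second expression is bounded in norm, by Lemma A.3. Pair it with the two terms of the first expression, using (7) for one and (5) for the other. This gives $\langle V_jf_{0,j},V_jf_{1,j}\rangle\to0$. Hence

$$4\rho^2|V_j|^2\ge\|V_je_j\|^2\ge|P_{\mathfrak h}^\perp V_j|^2+|P_{\mathfrak h_j}^\perp V_j|^2-o(1).$$

In the limit, $4\rho^2|V|^2\ge2|V|^2$. Thus $\rho\ge1/\sqrt2$, again a contradiction. □

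## A.2 MATCHING CONSTRUCTIONS

Assume (F). By invariance, the restriction of $q$ to $G\times B$ is the product of Haar probability measure and a smooth positive measure $\nu$. If functions are supported over disjoint subsets of $B$, the Gram operator of their sum is the sum of their Gram operators.

**Lemma A.4.** *Let $H\subset G$ be closed and connected, with Lie algebra $\mathfrak h$. Let $Q\succeq0$ commute with $\mathrm{Ad}\,H$ and have kernel exactly $\mathfrak h$. For every $a>0$ and every nonempty open $B'\subset B$, there is a smooth $u$, compactly supported in $G\times B'$, with $\|u\|\le a$ and $Q_u=Q$.*

*Proof.* We first work with functions on $G$. Near $H$, use the coordinates $h\exp y$, with $h\in H$ and small $y\in\mathfrak h^\perp$. For $0\neq\xi\in\mathfrak h^\perp$, set $\theta(h\exp y)=\langle\xi,y\rangle$. This function is left $H$-invariant, and $(V\theta)(h)=-\langle\mathrm{Ad}_h\xi,V\rangle$ for $h\in H$.

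Let $\psi$ be a smooth bump depending only on $y$, with $\|\psi\|=1$. Put

$$u_N=\sqrt2\,N^{-1}\psi\sin(N\theta).$$

As $N\to\infty$, we have $\|u_N\|\to0$. By the Riemann–Lebesgue lemma, $\|Vu_N\|^2\to\int\psi^2(V\theta)^2$. As the support of $\psi$ shrinks to $H$, this quadratic form in $V$ tends to

$$\int_H\langle\mathrm{Ad}_h\xi,V\rangle^2\,dh. \tag{8}$$

Let $\mathcal S$ be the space of symmetric operators on $\mathfrak g$ that commute with $\mathrm{Ad}\,H$ and vanish on $\mathfrak h$. Every positive semidefinite element of $\mathcal S$ is a finite sum of forms (8). To see this, write it as a sum of rank-one forms and average over $H$.

Let $\mathcal C\subset\mathcal S$ be the set of finite sums $\sum_iQ_{u_i}$, where the $u_i$ are smooth left $H$-invariant functions on $G$ with $\sum_i\|u_i\|^2\le a^2$. We have shown that $\mathcal C$ is dense in the positive semidefinite cone of $\mathcal S$. It is also convex: scale two families by $\sqrt t$ and $\sqrt{1-t}$ and concatenate them.

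A convex set in finite dimensions contains the interior of its closure. Since $Q$ is interior to the cone, $Q=\sum_iQ_{u_i}$ for some such family. Take $u(g,z)=\sum_iu_i(g)b_i(z)$, where the $b_i$ are disjointly supported smooth bumps in $B'$ of unit $L^2(\nu)$ norm. □

The infimum in (2) includes subalgebras that are not closed. The next lemma removes them.

**Lemma A.5.** *Suppose that $\mathfrak h$ is closed and $\rho>\rho_*(\mathfrak h)$. Then there are a closed $k$-dimensional subalgebra $\mathfrak h'\ne\mathfrak h$ and a closed subalgebra $\mathfrak l\supset\mathfrak h+\mathfrak h'$ such that*

$$\|2P_{\mathfrak l}-P_{\mathfrak h}-P_{\mathfrak h'}\|_{\rm op}<4\rho^2. \tag{9}$$

*Proof.* We start with an approximation fact. Let $\mathfrak a$ be a subalgebra containing a closed subalgebra $\mathfrak b$. Write $\mathfrak a=\mathfrak s\oplus\mathfrak z$, with $\mathfrak s$ semisimple and $\mathfrak z$ central in $\mathfrak a$. The connected group $S$ with algebra $\mathfrak s$ is compact. The torus $T=\overline{\exp\mathfrak z}$ commutes with $S$, and $S\cap T$ is finite.

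The projection $\mathfrak z_0$ of $\mathfrak b$ to $\mathfrak z$ is a rational subspace of $\mathrm{Lie}(T)$, because the compact group with algebra $\mathfrak b$ has compact image in $ST/S$. Extend a rational basis of $\mathfrak z_0$ to a basis of $\mathfrak z$. Move the added vectors to nearby rational vectors of $\mathrm{Lie}(T)$, and keep $\mathfrak s$ fixed. This gives an injective homomorphism $\mathfrak a\to\mathfrak g$ that is arbitrarily close to the inclusion and fixes $\mathfrak b$. Its image is closed and lies in every closed subalgebra containing $\mathfrak a$.

Now choose $\mathfrak h'$ with $r(\mathfrak h,\mathfrak h')<\rho$.

If $\mathfrak h+\mathfrak h'$ is not a subalgebra, then $4\rho^2>2$. Replace $\mathfrak h'$ by a nearby closed subalgebra, and take $\mathfrak l=\mathfrak g$. The left side of (9) is at most $2$.

Otherwise, put $\mathfrak l=\mathfrak h+\mathfrak h'$. Apply the approximation with $(\mathfrak a,\mathfrak b)=(\mathfrak l,\mathfrak h)$, and replace $\mathfrak l$ and $\mathfrak h'$ by their images. Then apply it with $(\mathfrak a,\mathfrak b)=(\mathfrak h',0)$. Now $\mathfrak h'$ and $\mathfrak l$ are both closed. For small perturbations, $\mathfrak h+\mathfrak h'=\mathfrak l$ still holds. So $\dim(\mathfrak h\cap\mathfrak h')$ is unchanged, and the smallest nonzero angle $\phi$ changes arbitrarily little.

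The operator in (9) vanishes on $\mathfrak h\cap\mathfrak h'$ and on $\mathfrak l^\perp$. On the plane of each nonzero principal angle $\phi_i$, its eigenvalues are $1\pm\cos\phi_i$. Its norm is therefore $1+\cos\phi=4r(\mathfrak h,\mathfrak h')^2<4\rho^2$. □

**Proof of Theorem 3.1(b).** Take $\mathfrak h_0=\mathfrak h$, $\mathfrak h_1=\mathfrak h'$, and $\mathfrak l$ from Lemma A.5. Fix any $\eta>0$ and a small $\gamma>0$. By Lemma A.4, there are functions $w,u_0,u_1$, supported over disjoint subsets of $B$, with

$$Q_w=P_{\mathfrak l}^\perp,\qquad Q_{u_i}=P_{\mathfrak l}-P_{\mathfrak h_i}+\gamma P_{\mathfrak h_i}^\perp,\qquad\|u_i\|\le\eta.$$

Here $w=0$ if $\mathfrak l=\mathfrak g$. The function $f_i=w+u_i$ has Gram operator $(1+\gamma)P_{\mathfrak h_i}^\perp$, so it is a target with algebra $\mathfrak h_i$. Moreover, $\|f_0-f_1\|\le2\eta$. By (9), for small $\gamma$,

$$\|Q_{f_0-f_1}\|_{\rm op}\le\|2P_{\mathfrak l}-P_{\mathfrak h_0}-P_{\mathfrak h_1}\|_{\rm op}+2\gamma\le4\rho^2.$$

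The two targets are confusable. Hence $\omega_{\mathfrak h}(\rho,\eta)\ge d(\mathfrak h,\mathfrak h')>0$, and $\mathfrak h'$ does not depend on $\eta$. □

**Proof of Theorem 3.1(c).** By Lemma A.4, take $f$ with $Q_f=P_{\mathfrak h}^\perp$. Choose unit vectors $X\in\mathfrak h$ and $Y\perp\mathfrak h$ with $|[X,Y]|=\kappa$. The function $f'=\pi(e^{2\eta Y})f$ is a target, and $\|f'-f\|\le2\eta\|Yf\|=2\eta$. Also $\mathcal A_{f'}\to\mathcal A_f$ as $\eta\to0$. So $f$ and $f'$ are confusable for small $\eta$.

The algebra of $f'$ contains the unit vector $\mathrm{Ad}_{e^{2\eta Y}}X=X+2\eta[Y,X]+O(\eta^2)$. Since $[Y,X]\perp\mathfrak h$, we get $d(\mathfrak h,\mathfrak h_{f'})\ge2\kappa\eta-O(\eta^2)$. □

## A.3 GRAM RULES

**Proof of Theorem 3.2(a).** Put $e=\hat f-f$. By the min–max principle, the bottom $k$ eigenvalues of $Q_{\hat f}$ are at most $\rho^2$. Let $X+Y$ be a unit eigenvector for one of them, $\sigma^2$, with $X\in\mathfrak h$ and $Y\perp\mathfrak h$. Pair the eigenvalue equation with $Y$ and use $X\hat f=Xe$:

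$$\|Y\hat f\|^2-\sigma^2|Y|^2=-\langle Xe,Yf\rangle-\langle Xe,Ye\rangle.$$

We have $\|Yf\|\ge|Y|$ and $\|Y\hat f\|\ge\|Yf\|-\rho|Y|\ge0$. So the left side is at least

$$\|Yf\|^2-2\rho|Y|\,\|Yf\|\ge(1-2\rho)\|Yf\|^2.$$

By (5), the right side is at most $\kappa\eta\|Yf\|+\rho^2|Y|\le(\kappa\eta+\rho^2)\|Yf\|$. Hence

$$|Y|\le\|Yf\|\le\frac{\kappa\eta+\rho^2}{1-2\rho}.$$

Finally, $\|\widehat P-P_{\mathfrak h}\|_{\rm HS}^2=2\sum_i|Y_i|^2$, where the sum runs over an orthonormal basis of the bottom $k$ eigenvectors. □

**Proof of Theorem 3.2(b).** Let $\Delta=P_{\mathfrak h}-P_{\mathfrak h'}$, with positive and negative parts $\Delta_\pm\succeq0$. Put $\gamma=\rho^2-\|\Delta\|_{\rm op}>0$. By Lemma A.4, choose four functions of norm at most $\eta$, supported over disjoint subsets of $B$, with

$$Q_f=P_{\mathfrak h}^\perp,\qquad Q_{f'}=P_{\mathfrak h'}^\perp,\qquad Q_u=\Delta_++\gamma I,\qquad Q_{u'}=\Delta_-+\gamma I.$$

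The last two use the lemma with $H$ trivial, and both are at most $\rho^2I$. So $f+u$ is a surrogate for $f$, and $f'+u'$ is a surrogate for $f'$. Their Gram operators differ by $-\Delta+\Delta_+-\Delta_-=0$.

A Gram rule gives the same answer in both cases, so it errs by at least $d(\mathfrak h,\mathfrak h')/2$ in one of them. If $\mathfrak h$ is not an ideal, its conjugates form a connected set with more than one element. For small $\rho$, we can therefore let $d(\mathfrak h,\mathfrak h')$ increase to $\rho^2$ among these conjugates. □

**Proof of Theorem 3.2(c).** Since $\rho>1/2$, the operator $\rho^2I-\frac14P_{\mathfrak h}^\perp$ is positive definite. Choose $f$ and $u$ of norm at most $\eta/2$, supported over disjoint subsets of $B$, with

$$Q_f=P_{\mathfrak h}^\perp,\qquad Q_u=\rho^2I-\tfrac14P_{\mathfrak h}^\perp.$$

Put $\hat f=f/2+u$. Then $\|\hat f-f\|\le\eta$, and $Q_{\hat f}=Q_{\hat f-f}=\rho^2I$. □

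## A.4 VALUES OF THE THRESHOLD

**Proof of Proposition 4.2.** By maximality, $\mathfrak h+\mathfrak h'$ is a subalgebra only if it equals $\mathfrak g$. Onishchik (1962; see also Kerin & Shankar, 2009, Table 3) classified the ways of writing a compact simple Lie algebra as a sum of two proper subalgebras. Up to order and automorphism, they are:

| $\mathfrak g$ | First summand | Second summand |
|---|---|---|
| $\mathfrak{su}(2n)$, $n\ge2$ | $\mathfrak{sp}(n)$ | $\mathfrak{su}(2n-1)$ or $\mathfrak u(2n-1)$ |
| $\mathfrak{so}(2n)$, $n\ge4$ | $\mathfrak{so}(2n-1)$ | $\mathfrak{su}(n)$ or $\mathfrak u(n)$ |
| $\mathfrak{so}(4n)$, $n\ge2$ | $\mathfrak{so}(4n-1)$ | $\mathfrak{sp}(n)$, $\mathfrak{sp}(n)\oplus\mathfrak u(1)$, or $\mathfrak{sp}(n)\oplus\mathfrak{sp}(1)$ |
| $\mathfrak{so}(7)$ | $\mathfrak g_2$ | $\mathfrak{so}(5)$, $\mathfrak{so}(5)\oplus\mathfrak{so}(2)$, or $\mathfrak{so}(6)$ |
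| $\mathfrak{so}(16)$ | $\mathfrak{so}(15)$ | $\mathfrak{spin}(9)$ |
| $\mathfrak{so}(8)$ | $\mathfrak{so}(7)$ | $\mathfrak{spin}(7)$ |

In the first row, equal dimensions would require $2n^2-5n\in\{0,-1\}$, which has no solution with $n\ge2$. In the second, third, and fifth rows, the first summand is strictly larger. In the fourth row, the dimensions are $14$ against $10$, $11$, or $15$. Only the last row has equal dimensions. Every other case therefore has $\rho_*=1/\sqrt2$.

By triality, every copy of $\mathfrak{so}(7)$ in $\mathfrak{so}(8)$ is an automorphic image of the standard one. Automorphisms are isometries, so it suffices to treat the pair in the last row.

The intersection of this pair is $\mathfrak g_2$, which has dimension $14$ and acts irreducibly on its $7$-dimensional complement in $\mathfrak{so}(7)$. So the seven nonzero principal angles have a common value $\phi$.

Since $\mathrm{SO}(8)=\mathrm{SO}(7)\,\mathrm{Spin}(7)$, the number $\mathrm{tr}(P_{\mathfrak h}\mathrm{Ad}_gP_{\mathfrak h'}\mathrm{Ad}_g^{-1})$ does not depend on $g$. Averaging over $g$ and applying Schur's lemma gives

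$$14+7\cos^2\phi=\mathrm{tr}(P_{\mathfrak h}P_{\mathfrak h'})=\frac{21^2}{28}.$$

Thus $\phi=\pi/3$, and $\rho_*=\cos(\pi/6)/\sqrt2=\sqrt{3/8}$. □

**Proof of Proposition 4.1.** If $n\ge2m$, a disjoint $\mathfrak{so}(m)$ block is orthogonal to $\mathfrak h$ and commutes with it. It gives $r=1/2$, the smallest possible value. The case $(2,3)$ follows from Proposition 4.2.

For $(3,4)$, write $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$, with $\mathfrak h$ the diagonal. Since $\mathfrak h$ acts irreducibly on $\mathfrak h^\perp$, it is maximal. So only competitors with $\mathfrak h+\mathfrak h'=\mathfrak{so}(4)$ can give $r<1/\sqrt2$.

A three-dimensional subalgebra of $\mathfrak{so}(4)$ is simple, because $\mathfrak{so}(4)$ has rank two. It is therefore either a factor or the graph of an automorphism of $\mathfrak{su}(2)$. Every such automorphism fixes a line, so its graph meets $\mathfrak h$ and the sum is not all of $\mathfrak{so}(4)$. Each factor is complementary to $\mathfrak h$, with all principal angles equal to $\pi/4$. Hence $\rho_*=\cos(\pi/8)/\sqrt2$. □
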